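# How Much Does Stochastic Chaining Gain? An $\ell_{4/3}$ Bound and a Matching Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic chaining, introduced by Zhou, Tian and Liu, bounds the generalization error along a Markov chain of approximations to the learned parameter. We ask whether the best such chain can be better in order than the best deterministic one. For every learning algorithm with output in a flat torus, we construct a stochastic chain that adds the information terms of different scales in $\ell_{4/3}$, where the usual chains add them in $\ell_1$. A converse over all chains shows that the exponent $4/3$ is optimal. For phase retrieval with two phases and success probability $\epsilon$, the best stochastic chain gives $\Theta(\epsilon\log^{3/4}(1/\epsilon))$, and the best deterministic chain gives $\Theta(\epsilon\log(1/\epsilon))$. For a learner that returns a random training point in two dimensions, the worst-case error, the best stochastic chain and the best deterministic chain have logarithmic exponents $1/2$, $3/4$ and $1$.

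## 1 Introduction

### 1.1 Motivation

Information-theoretic generalization bounds control overfitting through the dependence between the data $Z$ and the learned parameter $W$ [2, 3]. Asadi, Abbe and Verdú [4] measured this dependence scale by scale, using nested partitions of the parameter space. Zhou, Tian and Liu [1] replaced the partitions by random approximations $W_k$ that form a Markov chain, as in successive refinement source coding. They gave a bound in terms of conditional divergences, and a weaker one in terms of mutual information.

Partitions are special stochastic chains, so the optimized bound can only improve. The examples in [1] do not show by how much. For the Gaussian mean, the order-wise gain is over an unchained bound. For phase retrieval, the gain over [4] is a factor of about $2.2$. Three questions remain.

- **Value of randomization:** Can a stochastic chain beat every deterministic chain by an unbounded factor?
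- **Form of the bound:** Once the chain is optimized, is the divergence form stronger than the mutual information form?
- **Tightness:** Does the best chain attain the largest error that sub-Gaussianity allows for the given algorithm?

Two examples suffice to answer them. In both, the parameter space is the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$.

- **Example-1:** The data are two independent standard normal vectors in $\mathbb R^2$, with phases $2\pi\Theta^{(1)}$ and $2\pi\Theta^{(2)}$. The learner returns $W=\Theta$ with probability $\epsilon$, and an independent uniform point otherwise. This is the phase retrieval problem of [1, 4] with a second phase.
- **Example-2:** The data are $n$ independent uniform points of $\mathbb T^2$. The learner returns one of them, chosen uniformly.

### 1.2 Main contribution: adding scales in $\ell_{4/3}$

We prove a bound for all algorithms on a torus of any dimension, and a converse that makes no structural assumption on the chain. Together they determine the orders in Table 1.

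**Table 1.** Orders as $\epsilon\to0$ and $n\to\infty$. Each entry is both an upper and a lower bound.

| | Example-1 | Example-2 |
|---|---|---|
| Best deterministic chain | $\epsilon\log(1/\epsilon)$ | $n^{-1/2}\log n$ |
| Best stochastic chain, mutual information form | $\epsilon\log(1/\epsilon)$ | $n^{-1/2}\log n$ |
| Best stochastic chain, divergence form | $\epsilon\log^{3/4}(1/\epsilon)$ | $n^{-1/2}\log^{3/4}n$ |
| Worst-case error | $\epsilon$ | $n^{-1/2}\log^{1/2}n$ |

The usual chains resolve one scale at a time. If scale $k$ costs $a_k$, they pay $\sum_k a_k$. Our chain treats all scales together: it travels toward $W$ in a random direction, deviates by a small angle $\theta_k$ at scale $k$, and stops at a random time. Its length is of order $(1+\sum_k\theta_k^2)^{1/2}$, and the divergence along the way is at most of order $\sum_k a_k^2/\theta_k$. Choosing $\theta_k\propto a_k^{2/3}$ gives $(\sum_k a_k^{4/3})^{3/4}$.

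For the converse, we join the points of an arbitrary chain into a curve. A curve of unit speed is nearly straight at most scales, so its past predicts its endpoint. This forces the chain to reveal information about $W$ while it is still moving.

### 1.3 Related works

Clerico et al. [5] chained other divergences along deterministic nets. Chu and Raginsky [6] developed chaining along couplings that may depend on the data, a larger class than the one studied here. Liu [7, 8] proved two-sided rate-distortion bounds for Gaussian processes. These concern the worst coupling with a prescribed law of $W$, possibly under an information constraint. Here the joint law of $(Z,W)$ is fixed and the chain is optimized. We know of no earlier order-wise separation between optimized stochastic and deterministic chains.

Several ingredients come from other areas.

- Low-predictability paths were introduced by Benjamini, Pemantle and Peres [9]. Superposing independent drifts that are constant on blocks is an idea of Häggström and Mossel [10].
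- Square summability of the bending of a curve underlies Jones's traveling salesman theorem [11]. A similar principle is used in selective prediction [12].
- The exponent $3/4$ appears in the minimax matching theorem of Leighton and Shor [13], through a similar balance between length and area. Otto and Palmieri [14] give a recent account. We do not use that theorem.
- Our deterministic converse is akin to the failure of irrigability at the critical exponent in branched transport [15].
- The worst-case error in Example-2 is essentially the Ajtai–Komlós–Tusnády theorem [16]. Its upper bound follows the smoothing and Fourier method of [17, 18].

### 1.4 Organization of the paper

Section 2 defines the optimized bounds. Section 3 states the two theorems, Section 4 derives Table 1, and Section 5 concludes. The appendices contain the proofs of the theorems.

## 2 Notation and preliminaries

### 2.1 Generalization error and random processes

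The data $Z$ take values in a standard Borel space, and $W$ takes values in $\mathbb T^m=\mathbb R^m/\mathbb Z^m$. The torus has geodesic distance $d$ and uniform law $\lambda$. We write $\nu(f)=\int f\,d\nu$, and $\|\cdot\|_2$ is the norm of $L^2(\lambda)$. The letters $c,C$ denote positive universal constants.

A process $X_t=f(t,Z)$, continuous in $t$, is *sub-Gaussian* if $\mathbb EX_t=0$ and $\mathbb Ee^{u(X_t-X_s)}\le e^{u^2d^2(s,t)/2}$ for all $s,t$ and all real $u$. When $X_t$ is the population risk minus the empirical risk, $\mathbb EX_W$ is the expected generalization error. The *worst-case error* $G$ is the supremum of $\mathbb EX_W$ over all sub-Gaussian processes.

### 2.2 Chains and optimized bounds

For a random variable $U$, put $D(U)=D(P_{Z|U}\|P_Z)$. This is a function of $U$ with mean $I(Z;U)$.

**Definition 1 (Chain).** A *stochastic chain* is a sequence $\{W_k\}_{k\ge0}$ in $\mathbb T^m$ such that $W_0$ is constant, $W_k\to W$ in probability, and $Z\leftrightarrow W\leftrightarrow W_k\leftrightarrow W_{k-1}$ is Markov for each $k\ge1$. It is *deterministic* if each $W_k$ is a Borel function of $W$.

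These conditions make the sequence a chain in the sense of [1] for every sub-Gaussian process. No restriction is placed on the cells or step sizes of a deterministic chain. By [1, Theorem 3] and data processing,

$$
\mathbb EX_W\le\sum_{k\ge1}\mathbb E\Big[d(W_k,W_{k-1})\sqrt{2D(W_k)}\Big]
\le\sum_{k\ge1}\sqrt{\mathbb E d^2(W_k,W_{k-1})}\sqrt{2I(Z;W_k)}, \tag{1}
$$

where $0\cdot\infty=0$. The $k$-th term of either sum bounds $\mathbb E[X_{W_k}-X_{W_{k-1}}]$.

We call the first sum the *cost* of the chain. Let $B_{\rm sto}$ and $B_{\rm det}$ be its infima over stochastic and deterministic chains. Let $B_{\rm MI}$ be the infimum of the second sum over stochastic chains. Then
$$G\le B_{\rm sto}\le\min(B_{\rm det},B_{\rm MI}).$$

## 3 Main results

### 3.1 Main theorems

Let $N$ be a standard normal vector in $\mathbb R^m$, independent of $(Z,W)$. Let $p_\sigma(\cdot|Z)$ and $p_\sigma$ be the conditional and unconditional densities of $W+\sigma N$ on the torus. With $\sigma_k=2^{-k}$, define

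$$
J(\sigma)=\mathbb E\|p_\sigma(\cdot|Z)-p_\sigma\|_2^2,\qquad
a_k=\sigma_k\sqrt{J(\sigma_k)},\qquad
T_K=\sqrt{6m}\sum_{k>K}\sigma_k\sqrt{I(Z;W+\sigma_kN)}.
$$

When $W$ is uniform, $J(\sigma)$ is the $\chi^2$-information between $Z$ and $W+\sigma N$. The term $T_K$ bounds the cost of the ordinary Gaussian chain below scale $\sigma_K$.

**Theorem 1.** For every joint law of $(Z,W)$ with $W\in\mathbb T^m$, and every integer $K\ge0$,

$$
B_{\rm sto}\le19\sqrt m\,\Big(\sum_{k=0}^Ka_k^{4/3}\Big)^{3/4}+T_K .
$$

For the converse, fix a version of the kernel $P_{Z|W}$. For a probability measure $\nu$ on $\mathbb T^2$, define

$$
Q_\nu=\int P_{Z|W=w}\,\nu(dw),\qquad
\Delta_\delta(\nu)=\sup\big\{\nu(\psi)-\lambda(\psi):\ \|\psi\|_2\le1,\ \sup|\psi|\le1/\delta\big\},
$$

where $\psi$ ranges over Borel functions. The next condition says that information about $W$, down to resolution $\delta$, is also information about the data.

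**Definition 2 (Revealing algorithm).** An algorithm with uniform output on $\mathbb T^2$ is *$(\kappa,\delta)$-revealing* if

$$
\sqrt{2D(Q_\nu\|P_Z)}\ge\kappa\,\Delta_\delta(\nu)\quad\text{for every }\nu. \tag{2}
$$

**Theorem 2.** There are universal constants $c,\delta_0>0$ such that every $(\kappa,\delta)$-revealing algorithm with $\delta\le\delta_0$ satisfies

$$
B_{\rm sto}\ge c\kappa\log^{3/4}(1/\delta),\qquad
\min(B_{\rm det},B_{\rm MI})\ge c\kappa\log(1/\delta).
$$

These bounds remain true if the requirement that $W_0$ be constant is weakened to

$$
\mathbb P\{d(W,W_0)\ge1/8\}\ge1/4. \tag{3}
$$

Theorem 1 is proved in Appendix A, and Theorem 2 in Appendices B and C. Section 4 gives the following consequence.

**Corollary 1.** The orders in Table 1 hold. Already for $m=2$, the $\ell_{4/3}$ norm in Theorem 1 cannot be replaced by an $\ell_p$ norm with $p>4/3$, whatever the constants.

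### 3.2 Relations to existing results

**Comparison with earlier chains.** For revealing algorithms, Theorem 2 covers all the partitions of [4] and all uses of the mutual information form in [1]. Appendix C also proves the lower bound $c\kappa\log(1/\delta)$ on the cost of any chain that adds independent noise at each step, as the phase retrieval chain of [1] does. No tuning of these constructions reaches the rate of Theorem 1 in our examples.

**Scope of the results.** The theorems measure the strength of the method (1). Other arguments can do better for particular problems, as the direct evaluations of $G$ below show. The converse uses the Markov condition, so it does not cover the data-dependent couplings of [6].

## 4 Two examples: retrieving two phases and returning a training point

Set $(\alpha,\delta)=(\epsilon,\sqrt\epsilon)$ in Example-1, and $\alpha=\delta=n^{-1/2}$ in Example-2. Let $K=\lfloor\log_2(1/\delta)\rfloor$. In both examples $W$ is uniform.

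In Example-1, the radii of the two vectors are independent of $(\Theta,W)$, and $\Theta$ has law $\epsilon\nu+(1-\epsilon)\lambda$ under $Q_\nu$. In Example-2, under $Q_\nu$ one uniformly chosen sample has law $\nu$ and the others are independent and uniform. In both cases,

$$
\chi^2(Q_\nu\|P_Z)=\alpha^2\chi^2(\nu\|\lambda),\qquad
D(Q_\nu\|P_Z)\le(\alpha/\delta)^2D(\nu\|\lambda). \tag{4}
$$

The identity is a variance computation. The inequality follows from convexity in Example-1 and from data processing in Example-2.

For $\sigma\le1$, the density of $\sigma N$ on $\mathbb T^2$ is at most $C\sigma^{-2}$. Hence (4) gives

$$
a_k\le C\alpha,\qquad T_K\le C(\alpha/\delta)2^{-K}\sqrt K\le C\alpha\sqrt K. \tag{5}
$$

Theorem 1 now yields $B_{\rm sto}\le C\alpha K^{3/4}$.

Next let $W_k$ be the center of the dyadic square of side $2^{-k}$ containing $W$. By (4),
$$I(Z;W_k)\le\min\{\alpha^24^k,\ (\alpha/\delta)^2k\log4\}.$$
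Substituting in (1) gives $B_{\rm det},B_{\rm MI}\le C\alpha K$.

We show below that both examples are $(3\alpha/8,\delta)$-revealing. Theorem 2 then gives the matching lower bounds. By (5), an $\ell_p$ version of Theorem 1 would give $B_{\rm sto}=O(\alpha K^{1/p}+\alpha\sqrt K)$, which is false for $p>4/3$. To finish the proof of Corollary 1, it remains to check (2) and evaluate $G$.

Fix a test function $\psi$ as in the definition of $\Delta_\delta$. Put $\bar\psi=\psi-\lambda(\psi)$ and $x=\nu(\bar\psi)$. We may assume $0\le x\le2/\delta$.

### 4.1 Retrieving two phases

The function $f=\epsilon x\bar\psi/4$ satisfies $|f|\le1$, so $e^f\le1+f+f^2$. The Donsker–Varadhan inequality gives

$$
D(Q_\nu\|P_Z)\ge\epsilon\nu(f)-\log\lambda(e^f)\ge\frac{\epsilon^2x^2}{4}-\frac{\epsilon^2x^2}{16}.
$$

This proves (2) with $\kappa=3\epsilon/8$.

Every sub-Gaussian process satisfies $\mathbb EX_W=\epsilon\,\mathbb EX_\Theta\le C\epsilon$, by Dudley's entropy bound. For the reverse inequality, let $R_1,R_2$ be the radii of the data vectors, and take the phase retrieval process

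$$
X_t=\frac1{2\pi}\sum_{i=1}^2R_i\cos2\pi(t^{(i)}-\Theta^{(i)}).
$$

It is Gaussian with increment variance at most $d^2$, and

$$
\mathbb E[X_t\mid W]=\frac{\epsilon}{\sqrt{8\pi}}\sum_{i=1}^2\cos2\pi(t^{(i)}-W^{(i)}). \tag{6}
$$

Thus $\mathbb EX_W=\epsilon/\sqrt{2\pi}$, and $G=\Theta(\epsilon)$.

For this process, the converse also covers the original definition in [1], whose endpoint conditions are only $\mathbb EX_{W_k}\to\mathbb EX_W$ and $\mathbb EX_{W_{k_0}}=0$. The process determines $Z$, so the Markov conditions and divergences agree with ours. By (6), the first endpoint condition is equivalent to $W_k\to W$ in probability. Since
$$\sum_i\big(1-\cos2\pi(t^{(i)}-w^{(i)})\big)\le\min\{4,\ 2\pi^2d^2(t,w)\},$$
the second forces $\mathbb P\{d(W,W_{k_0})\ge1/8\}>0.4$. So (3) holds. If $k_0=-\infty$, start from a sufficiently negative index.

With a single phase, the same calculation as in (5) gives $a_k\le C\epsilon2^{-k/2}$. These terms are summable, which is why the example of [1] shows only a constant gain.

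### 4.2 Returning a training point

Let $u=\bar\psi/(2\sqrt n)$, so that $|u|\le1$, $\lambda(u)=0$ and $\lambda(u^2)\le1/(4n)$. Define

$$
F(Z)=\operatorname{Im}\prod_{j=1}^n\Big(\sqrt{1-u(Z_j)^2}+\mathrm i\,u(Z_j)\Big).
$$

Under $P_Z$, the variable $F$ is centered and bounded by $1$, hence $1$-sub-Gaussian. By Donsker–Varadhan,

$$
\sqrt{2D(Q_\nu\|P_Z)}\ge\mathbb E_{Q_\nu}F
=\Big[\lambda\big(\sqrt{1-u^2}\big)\Big]^{n-1}\nu(u)
\ge\Big(1-\frac1{4n}\Big)^{n-1}\frac{x}{2\sqrt n}\ge\frac{3x}{8\sqrt n}.
$$

This proves (2). It also shows that the lower bounds persist if $\sqrt{2D(Q\|P_Z)}$ is replaced by any quantity that bounds $\mathbb E_QF$ for all centered $1$-sub-Gaussian $F$. In this example, a better change-of-measure inequality cannot close the gap.

To bound $G$ from above, take a sub-Gaussian process and subtract $X_0$ from it. Apply Parseval's identity to $\mathbb E\int(X_{t+h}-X_t)^2dt\le|h|^2$, and let $h\to0$ along each axis. Fatou's lemma gives
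$$\sum_{\xi\in\mathbb Z^2}|\xi|^2\,\mathbb E|\hat X(\xi)|^2\le C.$$
The nonzero Fourier coefficients of the empirical measure have second moment $1/n$. By Cauchy–Schwarz,

$$
\mathbb EX_{W+\sigma_KN}=\mathbb E\int X_t\big(p_{\sigma_K}(t|Z)-1\big)dt
\le C\Big(\sum_{\xi\ne0}\frac{e^{-4\pi^2\sigma_K^2|\xi|^2}}{n|\xi|^2}\Big)^{1/2}\le C\sqrt{K/n}.
$$

The Gaussian chain below scale $\sigma_K$ adds at most $T_K\le C\sqrt{K/n}$. Hence $G\le C\sqrt{(\log n)/n}$.

For the lower bound we use [16]: the expected $1$-Wasserstein distance between the uniform law on a unit square and the empirical measure of $n$ independent uniform points is at least $c\sqrt{(\log n)/n}$. The same holds on $\mathbb T^2$, because folding it onto $[0,1/2]^2$ is $1$-Lipschitz and preserves uniformity.

By Kantorovich duality, there is a measurable choice of $1$-Lipschitz functions $f_Z$, with $f_Z(0)=0$, such that $\mathbb E[f_Z(W)-\lambda(f_Z)]\ge c\sqrt{(\log n)/n}$. The process $X_t=f_Z(t)-\mathbb Ef_Z(t)$ is sub-Gaussian by Hoeffding's lemma, and $\mathbb EX_W$ equals this expectation. Therefore $G=\Theta(\sqrt{(\log n)/n})$.

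## 5 Conclusion

Randomizing the chain can improve the optimized bound by an unbounded factor, and the optimized bound can still exceed the worst-case error by an unbounded factor. On a torus, stochastic chains can always add scales in $\ell_{4/3}$, and no larger exponent works in general. In both examples, the gain disappears if the divergence form is relaxed to the mutual information form. We leave open the largest possible gain on a general metric space.

## Appendix A. Proof of Theorem 1

Our chain must remember its direction. The first lemma shows that such information can be stored in the fine digits of $W_k$.

**Lemma 3.** Let $\{U_k\}_{k\ge0}$ take values in standard Borel spaces, with $U_0$ constant, $I(Z;U_k)<\infty$, and $Z\leftrightarrow W\leftrightarrow U_k\leftrightarrow U_{k-1}$. Let the *position* $Y_k\in\mathbb T^m$ be a function of $U_k$, with $Y_k\to W$ in probability. Then
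$$B_{\rm sto}\le\sum_{k\ge1}\mathbb E\big[d(Y_k,Y_{k-1})\sqrt{2D(U_k)}\big].$$

*Proof.* Partition the torus into cubes of diameter at most $\eta_k$, where $\eta_k\to0$. For each cube, choose a Borel injection into that cube from the set of values of $U_k$ whose position lies in it. Let $W_k$ be the image of $U_k$.

Then $W_k$ and $U_k$ generate the same $\sigma$-field, and $d(W_k,Y_k)\le\eta_k$. So $\{W_k\}$ is a stochastic chain. Its cost exceeds the stated sum by at most $\sum_k(\eta_k+\eta_{k-1})\sqrt{2I(Z;U_k)}$, which can be made arbitrarily small. ∎

For $\xi\in\mathbb Z^m$, let $S(\xi)$ be the variance of the complex random variable $\mathbb E[e^{2\pi\mathrm i\xi\cdot W}\mid Z]$. By Parseval's identity,
$$J(\sigma)=\sum_\xi S(\xi)e^{-4\pi^2\sigma^2|\xi|^2},$$
so $J$ is nonincreasing.

Suppose $Y$ is obtained from $W$ by adding independent noise whose law $\rho$ has a bounded density. Bounding divergence by $\chi^2$-divergence gives $D(P_{Z|Y=y}\|P_Z)\le\operatorname{Var}(p(y|Z))/p(y)^2$. Jensen's inequality and Parseval's identity then give

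$$
\mathbb E\sqrt{D(Y)}\le\int\sqrt{\operatorname{Var}(p(y|Z))}\,dy\le\Big(\sum_\xi S(\xi)|\hat\rho(\xi)|^2\Big)^{1/2}. \tag{7}
$$

**Construction.** If $S\equiv0$, then $W$ is independent of $Z$ and $B_{\rm sto}=0$. Otherwise every $a_k$ is positive. Put $A=(\sum_{k=0}^Ka_k^{4/3})^{3/4}$ and $\theta_k=(a_k/A)^{2/3}$, so that

$$
\sum_{k=0}^K\theta_k^2=1,\qquad\sum_{k=0}^Ka_k^2/\theta_k=A^2.
$$

Let $M=2^K$, $h=1/M$ and $L_k=\lceil3\sigma_k/(h\theta_k)\rceil$. Since $h\theta_k\le\sigma_k$, we have $3\sigma_k\le h\theta_kL_k\le4\sigma_k$.

Take standard normal vectors $N_i$, $g$, $g_{k,b}$ in $\mathbb R^m$, and a uniform $\tau\in\{1,\dots,M\}$. These are mutually independent and independent of $(Z,W)$. Define

$$
V_k=W+\sqrt3\sum_{i>k}\sigma_iN_i,\qquad
v_i=g+\sum_{k=1}^K\theta_k\,g_{k,\lceil i/L_k\rceil},\qquad
Y_j=V_K-h\sum_{j<i\le\tau}v_i\quad(0\le j\le M).
$$

The noise in $V_k$ has covariance $\sigma_k^2I$, and $\mathbb E|v_i|^2\le2m$.

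Let $H_j$ consist of $g$ and the vectors $g_{k,b}$ that occur in $v_1,\dots,v_j$. Put $U_j=(Y_j,H_j,\min(\tau,j))$, with position $Y_j$. We apply Lemma 3 to the sequence

$$
0,\ U_0,\ U_1,\dots,U_M,\ V_{K+1},\ V_{K+2},\dots
$$

Because $Y_{j-1}=Y_j-hv_j\mathbf 1\{\tau\ge j\}$, each $U_{j-1}$ is a function of $U_j$. Also $Y_M=V_K$, so $U_M$ is obtained from $V_{K+1}$ by independent randomization. This verifies the Markov conditions and gives $I(Z;U_j)\le I(Z;V_K)<\infty$. By Cauchy–Schwarz, the steps after $U_M$ cost at most $T_K$.

**Information along the chain.** Fix $0\le j\le M$. Given $H_j$ and the event $\{\tau\ge j\}$, the variable $Y_j$ equals $W$ plus independent noise. Call the law of this noise $\rho_j$; it depends on $H_j$. We claim that

$$
\mathcal E_j:=\mathbb P(\tau\ge j)^2\;\mathbb E\sum_\xi S(\xi)|\hat\rho_j(\xi)|^2\le48A^2. \tag{8}
$$

The function $|\hat\rho_j|^2$ is the characteristic function of the difference of two copies of the noise that share $H_j$ and are otherwise independent. Fix their stopping indices $l,l'\ge\max(j,1)$ and average over $H_j$. The difference is then a centered Gaussian vector with covariance $s_{ll'}^2I$, for some $s_{ll'}>0$. Hence

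$$
\mathcal E_j=h^2\sum_{l,l'=\max(j,1)}^MJ\big(s_{ll'}/\sqrt2\big).
$$

Independent components of the difference give three lower bounds on $s_{ll'}$.

- The two copies of the noise in $V_K$ give $s_{ll'}\ge\sqrt2\,\sigma_K$.
- The coefficient of $g$ gives $s_{ll'}\ge h|l-l'|$.
- If $l-j\ge2L_k$, then $(j,l]$ contains a whole block of level $k$. Its vector $g_{k,b}$ is not in $H_j$, so $s_{ll'}\ge h\theta_kL_k\ge3\sigma_k$.

By the first bound, the monotonicity of $J$, and $2\sqrt2<3$,

$$
J(s_{ll'}/\sqrt2)\le J(1)+\sum_{k=1}^KJ(\sigma_k)\mathbf 1\{s_{ll'}<3\sigma_k\}.
$$

By the other two bounds, at most $2L_k\cdot6\sigma_k/h$ pairs $(l,l')$ satisfy $s_{ll'}<3\sigma_k$. Therefore $\mathcal E_j\le a_0^2+48\sum_{k=1}^Ka_k^2/\theta_k\le48A^2$, which proves (8).

**Total cost.** The step between $U_{j-1}$ and $U_j$ has length at most $h|v_j|\mathbf 1\{\tau\ge j\}$, and $v_j$ is a function of $H_j$. Apply (7) conditionally, followed by Cauchy–Schwarz. The step costs at most

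$$
\sqrt2\,h\sqrt{\mathbb E|v_j|^2}\sqrt{\mathcal E_j}\le2h\sqrt{48m}\,A .
$$

There are $1/h$ such steps. The step from $0$ to $U_0$ has length at most $\sqrt m/2$, so it costs at most $\sqrt{24m}\,A$. Since $2\sqrt{48}+\sqrt{24}<19$, the theorem follows. ∎

## Appendix B. Proof of Theorem 2: stochastic chains

The main step is a deterministic statement about predicting a curve from its past.

**Lemma 4.** There is a universal $C_0$ such that the following holds for all sufficiently large integers $K$. To each $1$-Lipschitz curve $\gamma:\mathbb R\to\mathbb R^2$ and each time $s$, one can assign, jointly measurably, a function $\psi_s:\mathbb T^2\to[0,\infty)$ with these properties:

1. $\psi_s$ depends only on the restriction of $\gamma$ to $(-\infty,s]$.
2. $\|\psi_s\|_2\le C_0$ and $\sup\psi_s\le C_02^K$.
3. For every $\tau$ and every $x$ with $d(x,\gamma(\tau))\le2^{-K}$, we have $\int_{\tau-1}^\tau\psi_s(x)\,ds\ge K^{3/4}/20$.
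4. If $\gamma$ is constant on $(-\infty,s]$, then $\psi_s(x)=0$ whenever $d(x,\gamma(s))\ge1/8$.

*Proof.* Put $\eta=K^{-1/2}$ and $r_k=2^{k-K}$ for $0\le k\le K$. Here larger $k$ means a coarser scale. For $t\in r_k\mathbb Z$, define the average velocity and the bending

$$
u_k(t)=\frac{\gamma(t)-\gamma(t-r_k)}{r_k},\qquad
\beta_k(t)=\sum_{i=0}^2\big|u_k(t-ir_k)-u_k(t-(i+1)r_k)\big|.
$$

For $s\in[t,t+r_k)$, set $\beta_k(s)=\beta_k(t)$ and $b_k(s)=\eta+\beta_k(s)\le7$. Let $R_k(s)$ be the projection to $\mathbb T^2$ of the closed $8r_kb_k(s)$-neighborhood of the segment $\gamma(t)+[0,2r_k]\,u_k(t)$. Its area is at most $Cr_k^2b_k(s)$.

Call a scale $k<K$ *active* at time $s$ if $\sum_{j\le k}\beta_j(s)^2\le2160$. Define

$$
\psi_s=\sum_{k\text{ active at }s}\frac{\sqrt{b_k(s)}}{r_k}\,\mathbf 1_{R_k(s)} .
$$

Measurability, property 1 and the supremum bound are immediate. In the situation of property 4, each $R_k(s)$ is a disc of radius at most $4\eta$, which is less than $1/8$ for large $K$.

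*The $L^2$ bound.* For $j\le k$, the inner product of terms $j$ and $k$ is at most

$$
\frac{\sqrt{b_jb_k}}{r_jr_k}\cdot Cr_j^2b_j\le C2^{j-k}(b_j^2+b_k^2).
$$

The active scales form an initial segment. Therefore
$$\|\psi_s\|_2^2\le C\sum_{k\text{ active}}b_k^2\le2C(K\eta^2+2160),$$
which proves property 2.

*Each scale is often active.* For $t\in r_j\mathbb Z$, let
$$h_{j,t}=r_j^{-1/2}\big(\mathbf 1_{(t-r_j,t]}-\mathbf 1_{(t-2r_j,t-r_j]}\big).$$
Then $\int\dot\gamma\,h_{j,t}=r_j^{1/2}(u_j(t)-u_j(t-r_j))$.

For $j\le j'$, the inner product of $h_{j,t}$ and $h_{j',t'}$ equals $r_j^{1/2}$ times the jump of $h_{j',t'}$ at $t-r_j$. Summing its absolute value over either $t$ or $t'$ gives at most $4\cdot2^{-(j'-j)/2}$. So the Gram matrix of these functions has absolute row sums at most $24$. By Schur's test, $\sum_{j,t}|\int fh_{j,t}|^2\le24\int|f|^2$ for every square-integrable $f$.

Fix $t\in r_k\mathbb Z$ and apply this to $f=\dot\gamma\,\mathbf 1_{[t-4r_k,t+r_k]}$. Each $\beta_j$ is a sum of three velocity differences, and each difference occurs in at most three such sums. Hence

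$$
\int_t^{t+r_k}\sum_{j\le k}\beta_j(s)^2\,ds\le9\cdot24\cdot5r_k=1080\,r_k .
$$

By Markov's inequality, each $k<K$ is active on at least half of $[t,t+r_k)$.

*Prediction errors.* Fix $\tau$ and $x$ as in property 3, and lift $x$ to the plane so that $|x-\gamma(\tau)|\le r_0$. Let $t_k$ be the point of $r_k\mathbb Z$ with $r_k\le\tau-t_k<2r_k$. From now on, $u_k$, $\beta_k$ and $b_k$ are evaluated at $t_k$. Put

$$
p_k=\gamma(t_k)+(\tau-t_k)u_k,\qquad e_k=|x-p_k|/r_k .
$$

Then $e_0\le5$.

Since $t_k-t_{k+1}\in\{r_k,2r_k\}$, the interval $[t_{k+1}-r_{k+1},t_k]$ consists of three or four intervals of level $k$. Their average velocities are pairwise within $\beta_k$. The vector $u_{k+1}$ is the mean of two of them, so each is within $\beta_k$ of $u_{k+1}$. The identity

$$
p_k-p_{k+1}=\big[\gamma(t_k)-\gamma(t_{k+1})-(t_k-t_{k+1})u_{k+1}\big]+(\tau-t_k)(u_k-u_{k+1})
$$

therefore gives $|p_k-p_{k+1}|\le(\tau-t_{k+1})\beta_k\le2r_{k+1}\beta_k$. It follows that

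$$
e_{k+1}\le\tfrac12e_k+2\beta_k . \tag{9}
$$

*Counting successful predictions.* Call $k<K$ a *hit* if $e_k\le8b_k$. For a hit, $x\in R_k(s)$ throughout $[t_k,t_k+r_k)\subset[\tau-1,\tau]$. The scale is active on at least half of this interval, so

$$
\int_{\tau-1}^\tau\psi_s(x)\,ds\ge\frac12\sum_{\text{hits }k}\sqrt{b_k}. \tag{10}
$$

At a hit, (9) gives $e_{k+1}\le6b_k$. Since $b_k\ge\eta$,
$$\sqrt{e_{k+1}}-\sqrt{e_k}\le3\sqrt{b_k}-\sqrt\eta/3.$$
At any other scale, $e_k>8\eta$, and (9) gives $e_{k+1}\le\frac34e_k$. Thus
$$\sqrt{e_{k+1}}-\sqrt{e_k}\le-(1-\sqrt3/2)\sqrt{8\eta}\le-\sqrt\eta/3.$$

Summing over $0\le k<K$ and using $K\sqrt\eta=K^{3/4}$, we obtain $\sum_{\text{hits}}\sqrt{b_k}\ge K^{3/4}/9-1$. Together with (10), this proves property 3 for large $K$. ∎

**Application to a chain.** Take a chain satisfying (3). A constant $W_0$ satisfies this condition because $W$ is uniform. Write $d_k=d(W_k,W_{k-1})$ and $\nu_k=P_{W|W_k}$. The Markov condition gives $P_{Z|W_k}=Q_{\nu_k}$, so by (2),

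$$
\sqrt{2D(W_k)}\ge\kappa\,\Delta_\delta(\nu_k). \tag{11}
$$

Let $K=\lfloor\log_2(1/\delta)\rfloor$, and choose $k_1$ with $\mathbb P\{d(W,W_{k_1})\le2^{-K}\}\ge7/8$. Regenerate $W_{k_1-1},\dots,W_0$ successively from the kernels $P_{W_{k-1}|W_k}$. By downward induction, this preserves the law of each $(Z,W,W_k,W_{k-1})$ with $k\le k_1$. We may therefore assume that $\nu_k$ is also the conditional law of $W$ given $(W_0,\dots,W_k)$.

Let $\gamma$ rest at $W_0$ until time $0$, visit $W_1,\dots,W_{k_1}$ along shortest geodesics at unit speed, and then rest again. Break ties by a fixed rule and lift $\gamma$ to the plane. It reaches $W_k$ at time $\tau_k=d_1+\dots+d_k$. With $\Gamma=K^{3/4}/20$, define

$$
\Phi_k(x)=\min\Big\{\Gamma,\ \int_{\tau_k-1}^{\tau_k}\psi_s(x)\,ds\Big\}.
$$

By property 1, $\Phi_k$ is determined by $W_0,\dots,W_k$. Pointwise,
$$|\Phi_k-\Phi_{k-1}|\le\int_{\tau_{k-1}}^{\tau_k}(\psi_s+\psi_{s-1})\,ds.$$
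By property 2, this increment has $L^2$ norm at most $2C_0d_k$ and supremum at most $2C_0d_k/\delta$. Conditioning on $W_0,\dots,W_k$ gives

$$
\mathbb E\big[(\Phi_k-\Phi_{k-1})(W)-\lambda(\Phi_k-\Phi_{k-1})\big]\le2C_0\,\mathbb E[d_k\Delta_\delta(\nu_k)]. \tag{12}
$$

Property 3 gives $\mathbb E\Phi_{k_1}(W)\ge7\Gamma/8$. Property 4 and condition (3) give $\mathbb E\Phi_0(W)\le3\Gamma/4$. Also $0\le\lambda(\Phi_k)\le C_0$. Summing (12), we find

$$
2C_0\sum_{k=1}^{k_1}\mathbb E[d_k\Delta_\delta(\nu_k)]\ge\Gamma/8-C_0 .
$$

By (11), the cost of the chain is at least $c\kappa K^{3/4}$ when $\delta$ is small. ∎

## Appendix C. Proof of Theorem 2: deterministic chains and mutual information

We keep the notation $d_k,\nu_k$ and assume (3).

**Deterministic chains.** Let $\phi_t(x)=-\log\max\{d(x,t),\delta\}$. Fix $s,t$, and put $f=\phi_t-\phi_s$ and $\ell=d(s,t)$. Then $\lambda(f)=0$ and $|f|\le\ell/\delta$.

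For a set $B$ of area $q$, comparison with a disc gives $\int_Bd(x,y)^{-1}dx\le2\sqrt{\pi q}$ for every $y$. Integrating along a geodesic from $s$ to $t$ yields

$$
\int_B|f|\,d\lambda\le4\ell\sqrt q .
$$

Since $W_k$ is a function of $W$, the measure $\nu_k$ is almost surely concentrated on a fiber $A$ of that function. It equals $\lambda(\cdot\mid A)$ when $\lambda(A)>0$. Put $q=\min\{\lambda(A),\lambda(A^c)\}$ and $\mu=\min\{1/\delta,q^{-1/2}\}$, with $\mu=1/\delta$ if $q=0$.

- If $\lambda(A)\le1/2$, then $|\nu_k(f)|\le4\ell\mu$. The test function $\mu\mathbf 1_A$ gives $\Delta_\delta(\nu_k)\ge\mu/2$.
- If $\lambda(A)>1/2$, then $|\nu_k(f)|\le2\int_{A^c}|f|\,d\lambda\le8\ell q\mu$. The test function $-\mu\mathbf 1_{A^c}$ gives $\Delta_\delta(\nu_k)\ge q\mu$.

In both cases $|\nu_k(f)|\le8\ell\Delta_\delta(\nu_k)$. By the Markov condition,
$$\mathbb E[\phi_{W_k}(W)-\phi_{W_{k-1}}(W)]\le8\,\mathbb E[d_k\Delta_\delta(\nu_k)].$$

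Now $\mathbb E\phi_{W_k}(W)\to\log(1/\delta)$, while (3) gives $\mathbb E\phi_{W_0}(W)\le\frac34\log(1/\delta)+\log8$. Summing over $k$ and using (11) proves $B_{\rm det}\ge c\kappa\log(1/\delta)$.

**The mutual information form.** For any stochastic chain, let $\rho_k=\mathbb Ed(W,W_k)$. Then $\rho_0\ge1/32$, $\rho_k\to0$ and $\mathbb Ed_k\ge(\rho_{k-1}-\rho_k)_+$.

Suppose $\delta\le r<1/32$ and $\rho_k\le r$. The disc of radius $2r$ about $W_k$ contains $W$ with probability at least $1/2$, and has area $4\pi r^2<1/4$. Its indicator divided by $4r$ is an admissible test function. Hence $\mathbb E\Delta_\delta(\nu_k)\ge1/(16r)$.

The intervals $[\rho_k,\rho_{k-1})$ cover $[\delta,1/32)$. By (11),

$$
\sum_{k\ge1}\mathbb E[d_k]\;\mathbb E\sqrt{2D(W_k)}\ \ge\ \kappa\int_\delta^{1/32}\frac{dr}{16r}\ \ge\ c\kappa\log(1/\delta).
$$

By Jensen's inequality, the left side is at most the second sum in (1). This proves the bound on $B_{\rm MI}$ and completes the proof of Theorem 2. When each $d_k$ is independent of $W_k$, the left side equals the cost of the chain, which proves the statement about independent additive noise in Section 3.2. ∎
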